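# Counting Without Counts: Abundance Inference via Normalized Distributional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with the maximum mean discrepancy (MMD) compares normalized empirical distributions, so it appears unable to learn how many objects a survey should contain. We show that this is false when the simulator returns whole catalogs: the `OASIS` pseudo-posterior infers abundance from the amplitude of the sampling noise. At low temperature we give necessary and sufficient spectral conditions for this inference to be consistent and for its credible intervals to be calibrated. With a Gaussian kernel and Gaussian data, abundance is recovered in every dimension $d$, but limiting coverage is nominal for $d=1$, too low for $d=2$, and zero for $d\ge3$. With a Matérn-$\nu$ kernel, abundance is overestimated by the factor $1+d/(2\nu)$. The unbiased MMD estimator instead selects the smallest abundance that the prior allows. The proofs rest on a dimension-free Gaussian approximation, with relative error, for exponential weights of sums in a Hilbert space.

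## 1 Introduction

A survey catalog carries two kinds of information: the number of its objects and the distribution of their properties. We call these *abundance* and *shape*. In cluster cosmology, some parameters act mainly through abundance.

Farahi, Zhou and Vashistha [1] introduced `OASIS`, which weights each prior draw by $\exp\{-\Delta/(2\tau^2)\}$, where $\Delta$ is the squared MMD between observed and simulated data. In their cluster experiment one parameter is barely constrained. They attribute this to normalization, since dividing by catalog size removes the count and leaves the shape. This reasoning is exact when every simulation has the same size, as in their theory. A survey simulator, however, returns a catalog whose size depends on the parameter. What does the pseudo-posterior then say about a parameter that changes *only* the count?

The population loss is constant in such a parameter, so concentration theorems for that loss give no answer. Informally, the weights still respond, because a larger catalog has a smoother empirical distribution. Each direction that the kernel resolves supplies one measurement of the noise variance, and hence of the count. We determine when these measurements combine to give the right answer.

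**Contributions.** We find the limit of the abundance pseudo-posterior at the scaling $\tau^2\asymp1/n$ used in practice in [1]. Below that scaling we characterize consistency and calibration, compute the incorrect limits, and prove an obstruction to calibration in dimensions three and above. We also show that the three MMD estimators discussed in [1] lead to three different conclusions.

## 2 `OASIS` with Whole Catalogs

**Context.** Write $\theta=(\eta,a)\in E\times[a_-,a_+]$, where $E\subset\mathbb R^q$. The shape $\eta$ determines the law $P_\eta$ of one recorded object in $\mathbb R^d$, after measurement error and selection. The abundance $a$ determines the expected count $na$. Both are unknown, and we choose coordinates in which the truth is $(0,1)$.

**Notation.** The data are $N\sim\mathrm{Pois}(n)$ independent points $Y_i\sim P_0$. A simulation at $\theta$ consists of $M\sim\mathrm{Pois}(na)$ independent points from $P_\eta$. The kernel $k$ satisfies $k(y,y)=1$ and has reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi(y)=k(y,\cdot)$. Let $\mu_\eta$ and $\Sigma_\eta$ be the mean and covariance of $\varphi$ under $P_\eta$. Let $\hat\mu_{\rm obs}$ and $\hat\mu_{\rm sim}$ be its averages over the two catalogs. The positive eigenvalues of $\Sigma=\Sigma_0$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_j$.

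**Inference Method.** The plug-in, unbiased and clipped losses [1, 2] are
$$
\Delta^V=\|\hat\mu_{\rm obs}-\hat\mu_{\rm sim}\|^2,\qquad
\Delta^U=\Delta^V-\frac{1-\|\hat\mu_{\rm sim}\|^2}{M-1}-\frac{1-\|\hat\mu_{\rm obs}\|^2}{N-1},\qquad
\Delta^+=\max(\Delta^U,0).
$$
We use $\Delta=\Delta^V$ unless stated otherwise. Each of $n_\theta$ draws from the prior $p$ receives one simulation and the weight
$$
\widetilde w=e^{-\Delta/(2\tau^2)}\,\mathbf 1\{M\ge na_-/2\}.
$$
The indicator fails with exponentially small probability, so it has no asymptotic effect on a run with $e^{o(n)}$ particles. As $n_\theta\to\infty$, the weighted particles converge to
$$
\Pi_n(d\theta)\propto p(\theta)L_n(\theta)\,d\theta,\qquad L_n(\theta)=\mathbb E_\theta[\widetilde w\mid\text{data}].
$$

**Relation to Literature.** The weighting rule is that of K2-ABC [3]. Legramanti, Durante and Alquier [4] prove concentration for discrepancy-based approximate Bayesian computation (ABC) with equal sample sizes. The closest analyses of $\Pi_n$ are those of Frazier et al. [5], who study concentration rates, and Lu, Lee and Nicholls [6]. At inverse temperature of order $n$, the latter show that the simulation bias vanishes when $M\gg n^2$, or when $M\gg n^{3/2}$ after correction. In these works the user chooses the simulation size. Here it is of order $n$ and depends on $\theta$, and the bias supplies all the information about $a$.

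ABC with finitely many summaries has a detailed limit theory [7]. It is also known that an ABC kernel acts like noise absent from the data, and that this can cause bias [8, 9]. That idea explains the sign of our bias. Inferring a count from graininess is familiar in astronomy from surface brightness fluctuations [10].

Laplace approximations for sums in Banach spaces are classical [11], and determinant corrections were recently derived for finite-particle Gibbs measures [12]. Those expansions keep the functional fixed, which corresponds to fixed $n\tau^2$. Cramér-type bounds for upper tails of quadratic forms appear in [13], and randomly centered small balls of Gaussian measures are studied in [14]. We need a relative-error bound for non-Gaussian sums while the number of resolved directions diverges. We have not found this bound, or the results on abundance, in earlier work.

## 3 Theoretical Guarantees

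The assumptions in Appendix A hold throughout. Put $t=n\tau^2$, a deterministic sequence. For $s>0$ define
$$
r_j(s)=\frac{\lambda_j}{\lambda_j+s},\qquad
\ell(s)=\sum_j\log\Big(1+\frac{\lambda_j}{s}\Big),\qquad
D(s)=\sum_jr_j(s),
$$
$$
\beta(s)=\frac{\sum_jr_j(s)\{1-r_j(s)\}}{D(s)},\qquad
B(s)=\beta(s)\sqrt{D(s)/2}.
$$
The effective dimension $D(s)$ tends to infinity as $s\to0$, and $D(s)\le\ell(s)\le1/s$. With $s=e^{-T}$,
$$
\frac{d\ell}{dT}=D,\qquad \frac{d\log D}{dT}=\beta,\qquad \frac{d\sqrt{2D}}{dT}=B.\tag{1}
$$
Approximation errors are measured by
$$
\Lambda=\log n+\ell(t),\qquad \varepsilon_n=\Lambda^{3/2}/\sqrt{nt}.
$$
For every kernel, $\varepsilon_n\to0$ if $t$ is bounded and $nt^4\to\infty$. Smooth kernels allow $t$ nearly as small as $1/n$.

There are three main conclusions. *(i) Tilting:* for fixed $t$, the prior on abundance is changed. *(ii) Consistency:* as $t\to0$, recovery of abundance is governed by $\beta$. *(iii) Calibration:* coverage is governed by $B$. The main technical step is Theorem 3.1, which adapts Lindeberg's replacement method to relative errors. Proofs are in Appendices B and C.

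### 3.1 Convergence of the Averaged Weight

**Theorem 3.1 (Dimension-free Gaussian approximation).** *There are absolute constants $c,C>0$ with the following property. Let $\xi_1,\dots,\xi_M$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le\delta$. Let their sum $S$ have covariance $\Gamma$. For any vector $v$ put*
$$
\Psi=\tfrac12\log\det(I+\Gamma)+\tfrac12\langle v,(I+\Gamma)^{-1}v\rangle .
$$
*If $\delta\sqrt{1+\Psi}\le c$, then*
$$
\big|\log\mathbb E\,e^{-\|S-v\|^2/2}+\Psi\big|\le C\delta\,\Psi\sqrt{1+\Psi}.
$$

For Gaussian $S$ the left side is zero. The theorem needs no density, spectral decay or lower bound on $\Gamma$.

To apply it, let $g$ be the score of the shape model at $\eta=0$, and set
$$
\psi_j=\frac{e_j-P_0e_j}{\sqrt{\lambda_j}},\qquad
W_j=\frac1{\sqrt N}\sum_{i=1}^N\psi_j(Y_i),\qquad
g_j=P_0(g\psi_j),\qquad
\mathcal I_a=a\sum_jr_j(at)g_jg_j^\top .
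$$

**Proposition 3.2.** *Suppose $t$ is bounded and $\Lambda=o(nt)$. Uniformly in $a\in[a_-,a_+]$,*
$$
\int_EL_n(\eta,a)p(\eta,a)\,d\eta=(2\pi/n)^{q/2}\,p(0,a)\exp\{H_n(a)+O_P(\varepsilon_n)+o_P(1)\},\tag{2}
$$
*where*
$$
H_n(a)=-\frac12\ell(at)-\frac a2\min_{h\in\mathbb R^q}\sum_jr_j(at)(W_j-g_j^\top h)^2-\frac12\log\det\mathcal I_a.\tag{3}
$$
*For $\Delta^U$, redefine $\Lambda=\log n+1/t$. Then (2) holds, up to a factor free of $a$, with $H_n(a)+\operatorname{tr}\Sigma/(2at)$ in place of $H_n(a)$.*

The first term of (3) favors large catalogs. The second penalizes catalogs too smooth to reproduce the observed noise.

**Theorem 3.3 (Tilting).** *Let $t\to t_0\in(0,\infty)$. The $\Pi_n$-density of $a$ converges in distribution in $C[a_-,a_+]$ to the density proportional to $p(0,a)e^{H(a)}$. Here $H$ is (3) with $t=t_0$ and independent standard normal $W_j$. Almost surely, this limit differs from the conditional prior $p(a\mid\eta=0)$.*

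The heuristic of [1] takes $\tau^2$ proportional to the median loss divided by the sample size. It has this scaling whenever the median loss stays bounded away from zero.

### 3.2 Posterior Concentration and Calibration

We say that $\Pi_n$ *concentrates at* $a_0$ if $\Pi_n(|a-a_0|>\epsilon)\to0$ in probability for every $\epsilon>0$.

**Theorem 3.4 (Consistency).** *Let $t\to0$ with $\varepsilon_n=o(D(t))$.*

1. *$\Pi_n$ concentrates at the true abundance $1$ if and only if $\beta(t)\to0$.*
2. *If $\beta(s)\to\beta_0$ as $s\to0$, then $\Pi_n$ concentrates at $\min\{1/(1-\beta_0),\,a_+\}$, where $1/0=\infty$.*

Thus the pseudo-posterior can recover a parameter that is absent from its population loss. It can also concentrate at a false value under a correctly specified model. Calibration requires more than consistency.

**Theorem 3.5 (Calibration).** *Let $t\to0$, $\varepsilon_n\to0$ and $B(t)\to b\in[0,\infty]$.*

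1. *If $b<\infty$, there are functions $Z_n$ of the data, with $Z_n\Rightarrow\mathcal N(0,1)$, such that the $\Pi_n$-law of $\sqrt{D(t)/2}\,\log a$ is within $o_P(1)$ of $\mathcal N(b+Z_n,1)$ in total variation.*
2. *If $b=\infty$, then $\Pi_n(a\le1)\to0$ in probability.*

*For standard normal $Z$ and $z>0$, the equal-tailed interval for $a$ of nominal level $\Pr(|Z|\le z)$ therefore has limiting coverage $\Pr(|Z+b|\le z)$.*

By passing to subsequences, coverage tends to the nominal level if and only if $B(t)\to0$. Identity (1) turns this into a restriction on the growth of $D$, which the usual kernels violate in three or more dimensions.

**Theorem 3.6 (Dimension obstruction).** *Let $d\ge3$. Suppose $k$ is translation invariant, with a spectral density bounded away from zero near the origin. Suppose $P_0$ dominates a positive multiple of Lebesgue measure on some cube. Then there is a sequence $t\to0$, with $t\ge n^{-1/5}$, along which the coverage of every fixed-level equal-tailed interval for $a$ tends to zero.*

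The conclusions also depend on the MMD estimator.

**Theorem 3.7 (Unbiased and clipped losses).** *Let $t\to0$.*

1. *With $\Delta^U$, if $nt^2\to\infty$, then $\Pi_n$ concentrates at $a_-$.*
2. *With $\Delta^+$, the density of $a$ converges in distribution in $L^1$ to the everywhere positive density proportional to*
$$
p(0,a)\int_{\mathbb R^q}\Pr\Big(\|a^{-1/2}G'+Jh-G\|^2\le(1+a^{-1})\operatorname{tr}\Sigma\ \Big|\ G\Big)\,dh.
$$
*Here $G,G'$ are independent $\mathcal N(0,\Sigma)$ vectors and $Jh=P_0\{(\varphi-\mu_0)g^\top h\}$.*

The unbiased loss is therefore inconsistent for every kernel in our class, and the clipped loss does not concentrate at all.

### 3.3 Joint Asymptotics with Finitely Many Particles

**Corollary 3.8.** *Assume either the hypotheses of Theorem 3.3 with $n_\theta/n^{q/2}\to\infty$, or those of Theorem 3.4 with $n_\theta\ge n^{q/2}e^{2\ell(t)}$. For any measurable sets $A_n\subset E\times[a_-,a_+]$, the normalized particle weight of $A_n$ is $\Pi_n(A_n)+o_P(1)$.*

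The concentration and coverage statements for $\Delta^V$ thus hold for the algorithm itself. If $t\to0$ slowly enough, $n^{q/2+o(1)}$ simulations suffice.

## 4 Benchmarking

We evaluate the criteria analytically for three kernels, with $t\to0$ throughout. The calculations are in Appendix D. A statement holds *at typical temperatures* if it holds whenever $\log(1/t)$ avoids a fixed subset of $[0,\infty)$ of asymptotic density zero. This subset may depend on $k$ and $P_0$.

**Gaussian Kernel.** This is the kernel of the cluster experiment in [1], where $d=5$.

**Proposition 4.1.** *Let $k$ be Gaussian.*

1. *Suppose $P_0$ has finite moments of all orders and $t\ge n^{-\gamma}$ for some $\gamma<1$. Then $\Pi_n$ concentrates at $1$ at typical temperatures.*
2. *Suppose the density of $P_0$ lies between two positive multiples of one Gaussian density, and $nt/(\log n)^{3d+3}\to\infty$. Then $\Pi_n$ concentrates at $1$, and coverage is as follows.*

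| Dimension | Coverage for $a$ as $n\to\infty$ |
|---|---|
| $d=1$ | tends to the nominal level |
| $d=2$ | has positive lower limit, and upper limit below the nominal level |
| $d\ge3$ | tends to zero |

**Matérn Kernels.** Finite smoothness produces an error that does not vanish.

**Proposition 4.2.** *Let $k$ be Matérn with smoothness $\nu>0$, and let $P_0$ have a bounded density with bounded support. If $t\ge n^{-1/2}$, then $\Pi_n$ concentrates at*
$$
\min\Big\{1+\frac d{2\nu},\ a_+\Big\}.
$$

The factor depends on neither the bandwidth nor $P_0$. With the Laplace kernel ($\nu=1/2$), five observables and a wide enough prior, the inferred abundance is six times the truth.

**A Kernel Calibrated in Every Dimension.** A discrete spectral measure restores calibration at typical temperatures.

**Proposition 4.3.** *Let $(\omega_i)_{i\ge1}$ be dense in $\mathbb R^d$ and let $k(x,y)=\sum_{i\ge1}2^{-i}\cos\{\omega_i^\top(x-y)\}$. If $nt/(\log n)^6\to\infty$, then at typical temperatures $\Pi_n$ concentrates at $1$ and coverage tends to the nominal level.*

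## 5 Conclusion

Normalization removes abundance from the population MMD but leaves it in the simulated weights. The resulting inference is consistent exactly when $\beta(t)\to0$ and calibrated exactly when $B(t)\to0$. An analysis meant to use shape alone should therefore simulate, or subsample to, a common catalog size. An analysis meant to use abundance should include the count explicitly, since the count has relative error $n^{-1/2}$, against $D(t)^{-1/2}$ in Theorem 3.5.

**Limitations.** We treat an abundance parameter that leaves the shape exactly unchanged, a fixed kernel, and deterministic temperatures. Apart from the clipped loss, the results require $\tau\gg1/n$ and the stated conditions on $\varepsilon_n$. Theorem 3.6 gives failure along some temperature sequences, whereas Proposition 4.1(2) covers every sequence in its range. Gaussian-kernel effects grow only as powers of $\log(1/t)$ and may be mild at practical budgets. We ran no experiments and make no claim about the numerical results in [1].

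## A Assumptions

**Assumption A.1 (Parameter space and prior).** The set $E$ is compact with $0$ in its interior, and $0<a_-<1<a_+<\infty$. The prior density is continuous and positive.

**Assumption A.2 (Kernel).** The kernel is continuous, positive definite and characteristic, with $k(y,y)=1$.

**Assumption A.3 (Shape model).** The map $\eta\mapsto P_\eta$ is weakly continuous, $P_\eta\ne P_0$ for $\eta\ne0$, and $P_0$ has infinite support. The laws have densities $f_\eta$ with respect to a common $\sigma$-finite measure, and
$$
\big\|\sqrt{f_\eta}-\sqrt{f_0}-\tfrac12\eta^\top g\sqrt{f_0}\big\|_2\le C|\eta|^2
$$
for a mean-zero $g\in L^2(P_0)^q$ with $P_0gg^\top$ nonsingular.

The display is differentiability in quadratic mean with a second-order remainder. It permits unbounded scores, and the algorithm never evaluates the densities.

## B Proof of the Gaussian Approximation

*Proof of Theorem 3.1.* We follow the Gaussian value of the weight along the partial sums. Raising this value to a power slightly different from one creates a drift that absorbs the non-Gaussian error. All constants here are absolute, and $c$ is sufficiently small.

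Let $\Gamma_i$ be the covariance of $\xi_i$, and define
$$
R_m=\Big(I+\sum_{i>m}\Gamma_i\Big)^{-1},\qquad F_m(x)=(\det R_m)^{1/2}e^{-\langle x,R_mx\rangle/2}.
$$
Then $F_0(-v)=e^{-\Psi}$ and $F_M(x)=e^{-\|x\|^2/2}$.

**One step.** Fix $m\ge1$ and $x$. Put $z=R_m^{1/2}x$ and $\zeta=R_m^{1/2}\xi_m$, and let $K$ be the covariance of $\zeta$. Write
$$
b_m=\operatorname{tr}K\le\delta^2,\qquad s=\langle z,Kz\rangle\le b_m\|z\|^2,\qquad \kappa=\delta(1+\|z\|).
$$
We have $R_{m-1}=R_m^{1/2}(I+K)^{-1}R_m^{1/2}$ and $b_m\le2\log\det(I+K)$. The determinants telescope, so
$$
\sum_mb_m\le2\log\det(I+\Gamma)\le4\Psi.\tag{4}
$$

For $\alpha\in[1/2,3/2]$, write $F_m(x+\xi_m)^\alpha=F_m(x)^\alpha e^X$ and $F_{m-1}(x)^\alpha=F_m(x)^\alpha e^y$, where
$$
X=-\alpha\langle z,\zeta\rangle-\frac\alpha2\|\zeta\|^2,\qquad
y=\frac\alpha2\big\{\langle z,K(I+K)^{-1}z\rangle-\log\det(I+K)\big\}.
$$
The variable $X$ satisfies
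$$
|X|\le2\kappa,\qquad \mathbb EX=-\alpha b_m/2,\qquad \mathbb EX^2=\alpha^2s+O(\kappa b_m),\qquad \mathbb EX^2\le C(s+b_m).
$$
The number $y$ satisfies
$$
y=\alpha(s-b_m)/2+O(\delta^2(s+b_m)),\qquad |y|\le s+b_m\le\kappa^2.
$$
Expand $e^X$ to second order and $e^y$ to first order. The difference $d_m(x)=\mathbb EF_m(x+\xi_m)^\alpha-F_{m-1}(x)^\alpha$ then obeys
$$
\Big|\frac{d_m(x)}{F_m(x)^\alpha}-\frac{\alpha(\alpha-1)}2s\Big|\le C_0\,\kappa e^{2\kappa^2}(s+b_m),\tag{5}
$$
with $C_0\ge1$.

**Choice of power.** Set $\rho=4\sqrt{1+\Psi}$ and $\epsilon=4e^2C_0\delta(1+\rho)$, which is small by hypothesis. Take $\alpha=1\mp\epsilon$.

If $\|z\|\le\rho$, then $\kappa\le1$ and
$$
C_0\kappa e^{2\kappa^2}\le\epsilon/4\le|\alpha(\alpha-1)|/2.
$$
The drift in (5) therefore absorbs the error proportional to $s$. Since $F_m(x)^\alpha\le eF_{m-1}(x)^\alpha$, we get $\pm d_m(x)\le\epsilon b_mF_{m-1}(x)^\alpha$.

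If $\|z\|>\rho$, then $F_m(x)^\alpha\le e^{-\|z\|^2/4}$, and (5) gives
$$
|d_m(x)|\le b_me^{-\|z\|^2/4}\Big\{\epsilon\|z\|^2+C_0\delta(1+\|z\|)^3e^{2\delta^2(1+\|z\|)^2}\Big\}
\le C\epsilon b_me^{-\|z\|^2/8}\le C\epsilon b_me^{-2\Psi}.
$$

**Iteration.** Let $u_m=\mathbb EF_m(\xi_1+\dots+\xi_m-v)^\alpha$, so that $u_0=e^{-\alpha\Psi}$. By independence and the two cases above,
$$
\pm(u_m-u_{m-1})\le\epsilon b_mu_{m-1}+C\epsilon b_me^{-2\Psi}.
$$
Using (4), we obtain
$$
u_M\le e^{4\epsilon\Psi}\big\{e^{-(1-\epsilon)\Psi}+4C\epsilon\Psi e^{-2\Psi}\big\}\le e^{-\Psi+C'\epsilon\Psi}\qquad(\alpha=1-\epsilon),
$$
$$
u_M\ge e^{-(1+9\epsilon)\Psi}-4C\epsilon\Psi e^{-2\Psi}\ge e^{-\Psi-C'\epsilon\Psi}\qquad(\alpha=1+\epsilon).
$$
The last step uses $9\epsilon\le1/2$ and $4C\epsilon\Psi e^{-\Psi/2}\le1/2$. Finally, $F_M^{1+\epsilon}\le F_M\le F_M^{1-\epsilon}$ and $\epsilon\le C\delta\sqrt{1+\Psi}$. ∎

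## C Proofs of Theoretical Guarantees

Constants may now depend on the model, kernel, prior and $\sup_nt$. We use two published inequalities.

- If $X_1,\dots,X_m$ are independent, centered and Hilbert-valued, with $\|X_i\|\le2$, then $\Pr(\|m^{-1}\sum_iX_i\|>x)\le2e^{-mx^2/8}$ [15].
- The $\ell^2$ distance between the ordered singular values of two matrices is at most their Hilbert–Schmidt distance [16]. This extends to Hilbert–Schmidt operators by finite-rank approximation.

Write $W=\sqrt N(\hat\mu_{\rm obs}-\mu_0)$. Functions in $\ker\Sigma$ are $P_0$-almost surely constant. Hence, almost surely,
$$
W=\sum_j\sqrt{\lambda_j}\,W_je_j,\qquad Jh=\sum_j\sqrt{\lambda_j}\,(g_j^\top h)e_j.
$$

**Lemma C.1.**

1. *The $\psi_j$ form an orthonormal basis of the mean-zero functions in $L^2(P_0)$.*
2. *$\|\mu_\eta-\mu_0-J\eta\|\le C|\eta|^2$ and $\|\mu_\eta-\mu_0\|\ge c|\eta|$.*
3. *$\Sigma_\eta=A_\eta^*A_\eta$ for operators with $\|A_0\|_{HS}\le1$ and $\|A_\eta-A_0\|_{HS}\le C|\eta|$.*

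*Proof.* Orthonormality follows from the definition. If a mean-zero $\psi$ is orthogonal to every $\psi_j$, then the signed measure $\psi\,dP_0$ has total mass zero and annihilates $\mathcal H$. It vanishes because $k$ is characteristic. In particular $\sum_jg_jg_j^\top=P_0gg^\top$, so $J$ is injective.

Let $\chi=\sqrt{f_\eta}-\sqrt{f_0}$, so that $\|\chi\|_2\le C|\eta|$. We have
$$
\mu_\eta-\mu_0=\int(\varphi-\mu_0)(2\sqrt{f_0}\,\chi+\chi^2).
$$
Assumption A.3 and Cauchy–Schwarz give the first bound in part 2. The second follows from injectivity of $J$ near zero, and from continuity and compactness elsewhere.

For part 3, take $A_\eta u=(u-P_\eta u)\sqrt{f_\eta}\in L^2$. Then $\|A_0\|_{HS}^2=\operatorname{tr}\Sigma\le1$ and
$$
\|A_\eta-A_0\|_{HS}=\Big(\int\big\|(\varphi-\mu_\eta)\sqrt{f_\eta}-(\varphi-\mu_0)\sqrt{f_0}\big\|^2\Big)^{1/2}\le2\|\chi\|_2+\|\mu_\eta-\mu_0\|.\qquad∎
$$

By part 1 there are infinitely many $\lambda_j$. Replacing $t$ by $at$ changes each $r_j$ and each $1-r_j$ by a bounded factor. Thus, for bounded $t$ and uniformly in $a$,
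$$
\ell(at)\asymp\ell(t),\qquad D(at)\asymp D(t),\qquad \beta(at)\asymp\beta(t),\qquad cI\preceq\mathcal I_a\preceq CI.\tag{6}
$$
The lower bound on $\mathcal I_a$ uses $r_j(at)\ge r_j(a_+\sup_nt)>0$.

**Lemma C.2.** *Let $nt\ge1$ and $|c_j|\le Cr_j(t)$. Conditionally on any value $N\ge n/2$,*
$$
\mathbb E\Big\{\sum_jc_j(W_j^2-1)\Big\}^2\le C'D(t).
$$

*Proof.* Put $Q(y,y')=\sum_jc_j\psi_j(y)\psi_j(y')$. Then $\sum_jc_jW_j^2=N^{-1}\sum_{i,i'}Q(Y_i,Y_{i'})$. The off-diagonal part has mean zero and variance at most $2\sum_jc_j^2\le CD(t)$. Moreover,
$$
\sum_jr_j(t)\psi_j(y)^2\le t^{-1}\|\varphi(y)-\mu_0\|^2\le4/t.\tag{7}
$$
The diagonal part therefore has mean $\sum_jc_j$ and variance at most $N^{-1}\mathbb EQ(Y,Y)^2\le CD(t)/(Nt)$. ∎

*Proof of Proposition 3.2.* By Lemma C.2, with probability tending to one,
$$
|N-n|\le\sqrt{n\Lambda},\qquad \sum_jr_j(t)W_j^2\le2\Lambda.
$$
We work on this event, on which $\|W\|^2\le C\Lambda$. Put $h=\sqrt n\,\eta$ and $\gamma=\sqrt{\Lambda/(nt)}$. Then $\gamma\to0$ and $\varepsilon_n=\gamma\Lambda=o(\Lambda)$. Define
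$$
\Psi_0(h,a)=\frac12\ell(at)+\frac a2\sum_jr_j(at)(W_j-g_j^\top h)^2.
$$

**Central region.** Fix constants $K,K'$. Let $|h|\le K\sqrt\Lambda$ and condition on $M=m$, where $|m-na|\le K'\sqrt{n\Lambda}$. Constants in this step may depend on $K$ and $K'$.

The weight equals $e^{-\|S-v\|^2/2}$, where $S=(\hat\mu_{\rm sim}-\mu_\eta)/\tau$ and $v=(\hat\mu_{\rm obs}-\mu_\eta)/\tau$. The summands of $S$ are bounded by $\delta=2/(m\tau)\le C/\sqrt{nt}$. Its covariance is $T^*T$, with $T=\sqrt{n/(mt)}\,A_\eta$.

Let $\Psi$ be the exponent in Theorem 3.1. Replacing $T$ and $v$ by $T_0=A_0/\sqrt{at}$ and $v_0=(W-Jh)/\sqrt t$ turns $\Psi$ into $\Psi_0$, which is $O(\Lambda)$. Lemma C.1 gives
$$
\|T-T_0\|_{HS}\le C\gamma,\qquad \|v-v_0\|\le C\gamma\sqrt\Lambda.
$$
The function $x\mapsto\sqrt{\log(1+x^2)}$ is 1-Lipschitz. By [16], the square roots of the two log-determinants differ by $O(\gamma)$.

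Next, $\langle v,(I+T^*T)^{-1}v\rangle^{1/2}$ is the norm dual to $u\mapsto(\|u\|^2+\|Tu\|^2)^{1/2}$. Replacing $T$ by $T_0$ changes this norm by a factor $1+O(\gamma)$. Replacing $v$ by $v_0$ changes its value by at most $\|v-v_0\|$. Altogether,
$$
\Psi=\Psi_0+O(\gamma\Lambda)=\Psi_0+O(\varepsilon_n).
$$

Since $\delta\sqrt{1+\Psi}=O(\gamma)$, Theorem 3.1 applies, with error $O(\varepsilon_n)$. The excluded values of $M$ have probability at most $2e^{-cK'^2\Lambda}$ for large $n$, with $c$ independent of $K'$. Taking $K'$ large in terms of $K$ gives
$$
L_n(h/\sqrt n,a)=\exp\{-\Psi_0(h,a)+O(\varepsilon_n)+o(1)\},\qquad |h|\le K\sqrt\Lambda.\tag{8}
$$

**Tails.** For large $K$ and $|h|>K\sqrt\Lambda$, Lemma C.1 gives $\sqrt n\|\hat\mu_{\rm obs}-\mu_\eta\|\ge2c|h|$. Thus either $n\Delta^V\ge c^2|h|^2$ or $\sqrt n\|\hat\mu_{\rm sim}-\mu_\eta\|>c|h|$. By [15], the restriction $M\ge na_-/2$, and boundedness of $t$,
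$$
L_n(h/\sqrt n,a)\le3e^{-c'|h|^2}.\tag{9}
$$
By (6), also $\Psi_0\ge c'|h|^2$ in this region, whereas $\int_{|h|\le1}e^{-\Psi_0}dh\ge e^{-C\Lambda}$. These constants do not depend on $K$. For large $K$, the tail integrals of both $L_n$ and $e^{-\Psi_0}$ are therefore negligible relative to the central integrals.

On the central region $p(h/\sqrt n,a)=p(0,a)(1+o(1))$ uniformly. Since $\int_{\mathbb R^q}e^{-\Psi_0}dh=(2\pi)^{q/2}e^{H_n(a)}$, (2) follows.

**Unbiased loss.** Now $\Lambda=\log n+1/t$, and the preceding steps remain valid with this larger $\Lambda$. Up to a factor depending only on the data, the weight is multiplied by
$$
\exp\Big\{\frac{n(1-\|\hat\mu_{\rm sim}\|^2)}{2t(M-1)}\Big\}\in[1,e^{C\Lambda}].
$$
The tails remain negligible after increasing $K$. In the central region, outside an event of probability at most $4e^{-cK'^2\Lambda}$, both $|M/n-a|$ and $\|\hat\mu_{\rm sim}-\mu_\eta\|$ are at most $K'\sqrt{\Lambda/n}$. Since $1-\|\mu_0\|^2=\operatorname{tr}\Sigma$, the extra exponent then equals
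$$
\frac{\operatorname{tr}\Sigma}{2at}+O\big(t^{-1}\sqrt{\Lambda/n}\big)=\frac{\operatorname{tr}\Sigma}{2at}+O(\varepsilon_n).
$$
By (8), the exceptional event is negligible for large $K'$. ∎

*Proof of Theorem 3.3.* Here $\varepsilon_n\to0$, and $W\Rightarrow\mathcal N(0,\Sigma)$ by the Hilbert-space central limit theorem. The sum in (3) equals $\langle W-Jh,(\Sigma+atI)^{-1}(W-Jh)\rangle$. So $H_n$ is a continuous function of $(W,t)$ with values in $C[a_-,a_+]$, and convergence follows from (2).

The limit $H$ is real analytic on $(0,\infty)$. For $a\le1$ we have $\mathcal I_a\succeq caI$, and hence
$$
H(a)\le-\tfrac12\ell(at_0)+\tfrac q2\log(1/a)+C.
$$
The right side tends to $-\infty$ as $a\to0$, because there are infinitely many $\lambda_j$. Thus $H$ is not constant on any interval. ∎

From now on, primes denote derivatives in $u=\log a$, and $D$ without an argument means $D(t)$.

**Lemma C.3.** *Let $t\to0$ with $nt\ge1$. Uniformly in $a$,*
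$$
2H_n'=D(at)-a\sum_jr_j(at)^2W_j^2+O_P(1),\tag{10}
$$
$$
2H_n'=D(at)\{1-a(1-\beta(at))\}+O_P(\sqrt D),\tag{11}
$$
$$
2H_n''=-D(at)\{a+O(\beta(at))\}+O_P(\sqrt D).\tag{12}
$$

*Proof.* Write $r_j=r_j(at)$ and $U_a=a\sum_jr_jW_jg_j$. Then
$$
2H_n=-\ell(at)-a\sum_jr_jW_j^2+U_a^\top\mathcal I_a^{-1}U_a-\log\det\mathcal I_a.
$$
Since $r_j'=-r_j(1-r_j)$, we have $(ar_j)'=ar_j^2$ and $(ar_j)''=ar_j^2(2r_j-1)$. Every derivative of $ar_j$ of fixed order is $O(r_j(t))$.

We use the inequality $\sup|f|^2\le C\int(|f|^2+|f'|^2)\,du$ on $[\log a_-,\log a_+]$. Given $N$, the $W_j$ are uncorrelated with unit variance, and $\sum_j|g_j|^2<\infty$. So $U_a$ and its first two derivatives are uniformly $O_P(1)$. By (6), the same holds for the last two terms of $2H_n$. This proves (10).

By Lemma C.2 and the same inequality, the first two derivatives of $a\sum_jr_j(W_j^2-1)$ are uniformly $O_P(\sqrt D)$. Equation (11) follows from $\sum_jr_j^2=D(at)(1-\beta(at))$. Equation (12) follows from (1) and the identity $r-r^2(2r-1)=r(1-r)(1+2r)$. ∎

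We repeatedly use one consequence of (2). Suppose $H_n'\ge m_n$ on $[\log a_-,u_0+\epsilon]$, where $u_0+\epsilon\le\log a_+$. Comparing the density at $u$ with that at $u+\epsilon$ gives
$$
\Pi_n(\log a\le u_0)\le\exp\{-\epsilon m_n+O_P(1+\varepsilon_n)\}.\tag{13}
$$
The mirror statement holds for negative derivatives.

*Proof of Theorem 3.4.* Since $D\le\Lambda$, the hypothesis implies $\Lambda=o(nt)$, so Proposition 3.2 applies.

Suppose $\beta(at)\to\beta_0$ uniformly in $a$. This holds in part 2. By (6), it also holds with $\beta_0=0$ whenever $\beta(t)\to0$. Then (11) becomes
$$
2H_n'=D(at)\{1-a(1-\beta_0)+o_P(1)\}.
$$
At any fixed distance from the stated limit, $H_n'$ is at least $cD$ on the left and at most $-cD$ on the right, with probability tending to one. Bound (13) and its mirror give concentration.

Conversely, suppose $\beta(t)$ is bounded away from zero along a subsequence. Then $\beta(at)\ge c$ for all $a$. By (11), there is a fixed $\epsilon>0$ such that $H_n'\ge c'D$ for $u\le2\epsilon$, with probability tending to one. Bound (13) gives $\Pi_n(a\le e^\epsilon)\to0$ along the subsequence, which excludes concentration at $1$. ∎

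*Proof of Theorem 3.5.* **Finite $b$.** Here $\beta(t)\to0$. By (1) and (6), $D(at)/D\to1$ uniformly in $a$. Define
$$
Z_n=-(2D)^{-1/2}\sum_jr_j(t)^2(W_j^2-1),
$$
which is tight by Lemma C.2. Equations (10) and (12) give
$$
H_n'\big|_{a=1}=\sqrt{D/2}\,\{b+Z_n+o_P(1)\},\qquad H_n''=-\tfrac12D\{a+o_P(1)\}.
$$
In the variable $x=\sqrt{D/2}\,\log a$, it follows that
$$
H_n(a)-H_n(1)=(b+Z_n)x-x^2/2+o_P(1)
$$
uniformly on compact sets. On the whole range, the left side is at most $O_P(1)|x|-a_-x^2/4$ with probability tending to one. Dominated convergence in (2) proves the total variation statement.

To find the limit of $Z_n$, condition on any deterministic sequence of values $N\ge n/2$. Fix $\sigma>0$ and put $\sigma_n=\sigma\sqrt{2/D}$. Apply Theorem 3.1 in $\ell^2$ with $v=0$ and
$$
\xi_i=\sqrt{\sigma_n/N}\,\big(r_j(t)\psi_j(Y_i)\big)_j.
$$
By (7), $\delta\le C/\sqrt{nt}$. Since $0\le D-\sum_jr_j(t)^4\le3\beta(t)D$,
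$$
\Psi=\frac12\sum_j\log\{1+\sigma_nr_j(t)^2\}=\frac{\sigma_n}2\sum_jr_j(t)^2-\frac{\sigma^2}2+o(1).
$$
In particular $\Psi=O(\sqrt D)$, so $\delta(1+\Psi)^{3/2}=O(\varepsilon_n)\to0$. Because $\sigma Z_n=\frac{\sigma_n}2\sum_jr_j(t)^2-\frac12\|S\|^2$, we obtain $\mathbb Ee^{\sigma Z_n}\to e^{\sigma^2/2}$.

The same statement at $2\sigma$ gives uniform integrability. Every weak limit of $Z_n$ therefore has moment generating function $e^{\sigma^2/2}$ for $\sigma>0$. Analytic continuation to $\operatorname{Re}\sigma>0$, followed by passage to the imaginary axis, identifies the limit as $\mathcal N(0,1)$.

**Infinite $b$.** By (6), $\beta(at)\ge c\beta(t)$. Choose $\epsilon=c_1\beta(t)$ with $c_1>0$ small. For $u\le\epsilon$,
$$
1-a(1-\beta(at))\ge1-e^{\epsilon-c\beta(t)}\ge c'\beta(t).
$$
Since $\beta(t)\sqrt D\to\infty$, (11) gives $H_n'\ge c''\beta(t)D$ on this range, with probability tending to one. By (13),
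$$
\Pi_n(a\le1)\le\exp\{-cB(t)^2+O_P(1)\}\to0.
$$

**Coverage.** Let $\Phi$ be the standard normal distribution function. The interval contains $1$ exactly when $\Phi(-z)\le\Pi_n(a\le1)\le\Phi(z)$. For finite $b$, $\Pi_n(a\le1)=\Phi(-b-Z_n)+o_P(1)$, and for infinite $b$ it tends to zero. The formula follows. ∎

*Proof of Theorem 3.6.* After translation and scaling, the cube is $[-1,1]^d$. Choose $\omega\in(0,1]$ such that the spectral density is bounded away from zero on $[-\omega,\omega]^d$. By the Fourier description of $\mathcal H$, every $f\in L^2(\mathbb R^d)$ with spectrum in this set belongs to $\mathcal H$, with $\|f\|_{\mathcal H}\le C\|f\|_{L^2}$.

On the line, consider the $m$-dimensional space of functions
$$
f(x)=Q(x)\operatorname{sinc}^m(\omega x/m),\qquad \deg Q<m,
$$
where $\operatorname{sinc}x=\sin x/x$. These functions are square integrable and have spectrum in $[-\omega,\omega]$.

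If $\|Q\|_{L^2[-1,1]}=1$, expansion in Legendre polynomials gives $|Q(x)|\le C^m(1+|x|)^{m-1}$. Hence $|f(x)|\le(Cm)^m/(1+|x|)$. On $[-1,1]$ we have $\operatorname{sinc}^m(\omega x/m)\ge5/6$. Therefore
$$
\|f\|_{L^2(\mathbb R)}\le(Cm)^m\|f\|_{L^2[-1,1]}.
$$
This comparison of quadratic forms tensorizes. We obtain an $m^d$-dimensional subspace of $\mathcal H$ on which
$$
P_0f^2\ge e^{-T_m}\|f\|_{\mathcal H}^2,\qquad T_m=2dm\log(Cm).
$$
Imposing $P_0f=0$ removes at most one dimension. By the min–max principle, $\lambda_{m^d-1}\ge e^{-T_m}$, so $2D(e^{-T_m})\ge m^d-1$. By (1),
$$
\frac1{T_m}\int_0^{T_m}B(e^{-T})\,dT\ge\frac{m^{d/2}-C}{2dm\log(Cm)}\longrightarrow\infty.
$$
Hence $B(s_i)\to\infty$ along some sequence $s_i\to0$. Take $t=s_{i(n)}$, where $i(n)\to\infty$ slowly enough that $t\ge n^{-1/5}$ for large $n$. Then $\varepsilon_n\to0$, and Theorem 3.5 applies with $b=\infty$. ∎

*Proof of Theorem 3.7.* **Part 1.** With $\Lambda=\log n+1/t$, the condition $nt^2\to\infty$ gives $\Lambda=o(nt)$ and $\varepsilon_n=o(1/t)$. Dominated convergence gives $tD(t)\to0$. By (11),
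$$
\Big(H_n+\frac{\operatorname{tr}\Sigma}{2at}\Big)'=-\frac{\operatorname{tr}\Sigma+o_P(1)}{2at}.
$$
Proposition 3.2 and the mirror of (13) give concentration at $a_-$.

**Part 2.** The function $L_n$ depends on the data only through $(W,N)$. By the extended continuous mapping theorem, it suffices to treat deterministic sequences with $N/n\to1$ and $W\to w\in\overline{\operatorname{ran}\Sigma}$.

Fix $(h,a)$ and let $\eta=h/\sqrt n$. The simulated features are bounded, and their covariances converge to $\Sigma$ in trace norm by Lemma C.1. The central limit theorem for triangular arrays gives $\sqrt n(\hat\mu_{\rm sim}-\mu_0)\Rightarrow a^{-1/2}G'+Jh$. Consequently,
$$
n\Delta^U\Rightarrow\|a^{-1/2}G'+Jh-w\|^2-(1+a^{-1})\operatorname{tr}\Sigma.
$$
This limit has no atom at zero. Since $t\to0$, $L_n(h/\sqrt n,a)$ converges to the probability that the limit is nonpositive. That probability is positive, because $w-Jh$ lies in the support of $a^{-1/2}G'$.

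Finally, $n\Delta^U\ge n\Delta^V-C$ when $M\ge na_-/2$. As $W$ is bounded, the argument for (9) gives $L_n(h/\sqrt n,a)\le Ce^{-c|h|^2}$ for all $h$. Dominated convergence completes the proof. ∎

*Proof of Corollary 3.8.* Put $\bar L=\int L_np\,d\theta$. The weights lie in $[0,1]$. Given the data, $(n_\theta\bar L)^{-1}\sum_i\widetilde w_i\mathbf 1_{A_n}(\theta_i)$ therefore has mean $\Pi_n(A_n)$ and variance at most $1/(n_\theta\bar L)$. The same holds with the whole parameter space in place of $A_n$. It suffices to show that $n_\theta\bar L\to\infty$ in probability.

In the first case, (2) gives $\log(n^{q/2}\bar L)=O_P(1)$. In the second, for $1\le a\le\min(a_+,3/2)$, Lemma C.2 gives
$$
H_n(a)\ge-\tfrac12\ell(t)-\tfrac34\sum_jr_j(t)W_j^2-C\ge-\{\tfrac54+o_P(1)\}\ell(t).
$$
Since $\varepsilon_n=o(\ell(t))$, we have $\bar L\ge n^{-q/2}e^{-3\ell(t)/2}$ with probability tending to one. ∎

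## D Spectral Calculations for the Benchmarks

We use three elementary facts.

**(a)** The integral operator of $k$ on $L^2(P_0)$ has the same nonzero eigenvalues $\bar\lambda_j$ as $\Sigma+\mu_0\otimes\mu_0$. Thus $\bar\lambda_j\ge\lambda_j\ge\bar\lambda_{j+1}$. Passing from $\bar\lambda_j$ to $\lambda_j$ decreases $\ell$, and changes each of $\sum_jr_j$ and $\sum_jr_j^2$ by at most one.

**(b)** For any feature map $\varphi$ of $k$ and any finite-dimensional subspace $F$ of its feature space,
$$
D(s)\le\dim F+s^{-1}\sum_{j>\dim F}\lambda_j\le\dim F+s^{-1}P_0\operatorname{dist}(\varphi,F)^2.
$$

**(c)** A nonnegative function whose integral over $[0,T]$ is $o(T)$ tends to zero outside a set of asymptotic density zero.

*Proof of Proposition 4.1.* **Part 1.** Rescale so that $k(x,y)=e^{-|x-y|^2/2}$. Use the features $y^\kappa e^{-|y|^2/2}/\sqrt{\kappa!}$ for $\kappa\in\mathbb N_0^d$, and let $F$ consist of the coordinates with $|\kappa|\le m$. Then
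$$
\operatorname{dist}(\varphi(y),F)^2=\Pr\{\mathrm{Pois}(|y|^2)>m\}.
$$
By Markov's inequality, its $P_0$-mean is at most $C_lm^{-l}$ for every integer $l\ge1$. Taking $m=\lceil s^{-1/l}\rceil$ in (b) gives $D(s)\le C_l's^{-d/l}$ for $s\le1$.

Thus $D(s)$ and $\ell(s)$ are $s^{-o(1)}$, so $\varepsilon_n\to0$. By (1), $\int_0^T\beta(e^{-x})\,dx=o(T)$. Now apply (c) and Theorem 3.4.

**Part 2.** For a Gaussian kernel and a Gaussian law on the line, the eigenvalues of the integral operator form a decreasing geometric sequence [17, §4.3.1]. After diagonalizing the covariance, the eigenvalues in dimension $d$ are therefore $ce^{-\omega^\top\kappa}$, with $\kappa\in\mathbb N_0^d$ and all $\omega_i>0$. By the min–max principle, a density ratio bounded above and below changes each ordered eigenvalue by a bounded factor. With $s=e^{-T}$, the term indexed by $\kappa$ satisfies
$$
r\asymp\min(1,e^{T-\omega^\top\kappa}),\qquad r(1-r)\asymp e^{-|T-\omega^\top\kappa|}.
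$$
For $x\ge0$, the number of $\kappa$ with $\omega^\top\kappa\in[x,x+\omega_1)$ equals the number of $(\kappa_2,\dots,\kappa_d)$ with $\sum_{i\ge2}\omega_i\kappa_i<x+\omega_1$. This number is of order $(1+x)^{d-1}$.

Summing over such slabs and using (a) gives $D\asymp T^d$ and $\ell=O(T^{d+1})$. It also gives $\beta D=O(1)$ for $d=1$, and $\beta D\asymp T^{d-1}$ for $d\ge2$. Hence $\varepsilon_n\to0$ and $\beta=O(1/T)$, while
$$
B=O(T^{-1/2})\quad(d=1),\qquad B\asymp T^{d/2-1}\quad(d\ge2).
$$
Apply Theorems 3.4 and 3.5, passing to subsequences when $d=2$. ∎

*Proof of Proposition 4.2.* The spectral density is proportional to $(c_0+|\omega|^2)^{-\nu-d/2}$. For this kernel and a bounded density of bounded support, Widom's theorem [18] gives $\bar\lambda_j\sim cj^{-\alpha}$, with $c>0$ and $\alpha=1+2\nu/d$. By (a), $\lambda_j$ has the same asymptotics. For $m=1,2$, Riemann summation gives
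$$
\sum_jr_j(s)^m\sim(c/s)^{1/\alpha}\int_0^\infty\frac{dx}{(1+x^\alpha)^m}
=(c/s)^{1/\alpha}\,\frac{\Gamma(1/\alpha)\Gamma(m-1/\alpha)}{\alpha\,\Gamma(m)}.
$$
The ratio of the case $m=2$ to the case $m=1$ is $1-1/\alpha$. So $\beta_0=1/\alpha$ and $1/(1-\beta_0)=1+d/(2\nu)$.

Also $\ell(t)\asymp D(t)\asymp t^{-1/\alpha}$. Since $\alpha>1$, the condition $t\ge n^{-1/2}$ implies $\varepsilon_n=o(D(t))$. Theorem 3.4 applies. ∎

*Proof of Proposition 4.3.* The kernel is continuous and equals one on the diagonal. If the MMD between two laws vanishes, their characteristic functions agree at every $\omega_i$, and hence everywhere. So $k$ is characteristic.

Use the features $2^{-i/2}(\cos\omega_i^\top y,\ \sin\omega_i^\top y)$ and let $F$ consist of the first $m$ pairs. Fact (b) gives $D(s)\le2m+2^{-m}/s$. Thus $D(e^{-T})=O(T)$ and $\ell(e^{-T})=O(T^2)$, so $\varepsilon_n\to0$.

By (1), $\int_0^TB(e^{-x})\,dx=O(\sqrt T)$. By (c), $B(t)\to0$ at typical temperatures, and then also $\beta(t)\to0$. Theorems 3.4 and 3.5 complete the proof. ∎
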